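\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\erad}{\hat{\mathfrak{R}}}
\newcommand{\mm}{\mathfrak{M}}
\newcommand{\Can}{\mathsf{C}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\diam}{diam}

\title{\textbf{What Depth Costs under a Lipschitz Output Layer:\\ A Sharp Chain Rule for the State-Transition Model}}
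\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what depth costs when only the Lipschitz constant and the Rademacher complexity of the output layer are known. Sonoda, Hashimoto, Ishikawa and Ikeda bound this cost by an entropy integral over the hidden compositions, under an increment assumption whose constant can be of order $\sqrt n$ for a single ReLU unit. We remove the assumption and determine the worst-case cost, up to universal constants, for every geometry of the hidden class. It is the sum of a chaining functional and of the complexity of the output layer times a combinatorial rank. The resulting factor on the output layer is at most $\log^* n$ for parametric hidden classes and $\log\log n$ for entropy $\eps^{-q}$ with $q<2$. In general, the best constant in the chain rule for Rademacher complexity has order $\log n/\log\log n$; the known Gaussian chain rule has the factor $\log n$. All three orders are attained in dimension five, by the minimax risk as well as by the Rademacher complexity. In one example the hidden entropy is bounded in the depth $k$, yet the minimax risk has order $\log^*\min\{k,n\}/\sqrt n$.
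\end{abstract}

\section{Introduction}

A network is a hidden map followed by an output layer, and one would like its statistical complexity to be the sum of the complexities of the two parts. \citet{Sonoda} prove a bound of this kind and use it to decide how many layers a sample of size $n$ supports. They require the Rademacher average of the output layers to have sub-Gaussian increments as a function of the hidden map, and they verify this for linear and for finite classes. For nonlinear output layers the requirement can make the bound vacuous (Example~\ref{ex:relu}). This paper asks what replaces the bound for an arbitrary class of Lipschitz output layers.

\paragraph{The model.}
We work in their state-transition model. States belong to a metric space $(\calX,d)$, the hidden layers form a class $F$ of continuous self-maps of $\calX$, and the output layers form a class $H$ of real functions on $\calX$. Write $B(k,F)$ for the compositions of at most $k$ members of $F$, the empty one being $\id$. The networks of depth $k$ are $\calH_k=H\circ B(k,F)$.

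\paragraph{Message and evidence.}
The hidden layers are paid for once, but the output layer may have to be paid for several times, at different resolutions. The number of payments is a metric invariant of $B(k,F)$, which we call its branching rank. Three results make this precise.
\begin{enumerate}
\item[(1)] (Section~\ref{sec:cost}.) The complexity of $\calH_k$ is at most a chaining functional of $B(k,F)$ plus the rank times the complexity of $H$. The bound is attained, up to a universal constant, on an isometric copy of every hidden class (Theorem~\ref{thm:main}).
\item[(2)] (Section~\ref{sec:rank}.) The rank contributes a factor of at most $\log^*n$ for parametric classes and $\log\log n$ for entropy $\eps^{-q}$, $q<2$ (Theorem~\ref{thm:rank}). Without entropy conditions we obtain a chain rule with the factor $\log n/\log\log n$ (Corollary~\ref{cor:chain}).
\item[(3)] (Section~\ref{sec:sharp}.) None of these three factors can be lowered, whatever the learning algorithm (Theorem~\ref{thm:sharp}).
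\end{enumerate}

\paragraph{Background and position.}
Two kinds of general chain rule are known. \citet{Maurer} for Gaussian averages, and \citet{Chu} for Rademacher averages, lose no logarithm but introduce a third quantity, the complexity of the difference quotients of $H$. That quantity, too, is of order $\sqrt n$ in Example~\ref{ex:relu}. \citet[Theorem~7]{TJJ} use only the Lipschitz constant and the two Gaussian complexities, and multiply both complexities by $\log n$. Theirs is the closest earlier bound under our hypotheses. We remove the logarithm from the hidden term, find the exact loss on the output term, and show that the optimal common factor is $\log n/\log\log n$. When $H$ consists of the bounded Lipschitz functions on an interval, \citet{Chu} removed the logarithms from a bound of \citet{GRS}. We know of no earlier proof that some loss is unavoidable in general.

\paragraph{Relation to the state-transition theorem.}
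Theorem~1 of \citet{Sonoda} consists of a bias--variance decomposition, an entropy upper bound, and a Sudakov-type converse. We use the first part unchanged. Theorem~\ref{thm:main} contains the other two, up to the values of the universal constants. We borrow the concentration step in Lemma~\ref{lem:offset} from \citet{Maurer} and \citet{Chu}, and chaining functionals and separated trees from \citet{Tal87,Tal21}. The recursion defining the rank is in the spirit of the dimension of \citet{Littlestone}.

\paragraph{Roadmap.}
Section~\ref{sec:setting} introduces the notation and the one assumption. Sections~\ref{sec:cost}--\ref{sec:sharp} state the results, and Section~\ref{sec:use} applies them to networks with nonlinear output layers. The proofs are in the appendix.

\section{Setting}
\label{sec:setting}

\paragraph{Learning problem.}
A learner receives $n$ independent pairs $(X_i,Y_i)$ from a law $P$ on $\calX\times\RR$, and $S=(X_1,\dots,X_n)$. For a bounded loss $\ell$, Lipschitz in the prediction, put $\mathcal L_P[u]=\EE\,\ell(u(X),Y)$. The minimax risk of a class $\calH$ is
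\[
\mm_n(\calH):=\inf_{\hat u}\sup_P\Bigl(\EE\,\mathcal L_P[\hat u]-\inf_{u\in\calH}\mathcal L_P[u]\Bigr).
\]
The learner $\hat u$ may be randomized and need not return a member of $\calH$. The letters $c,C$ denote positive universal constants. We set $\log^*y=1$ for $y\le2$, and $\log^*y=1+\log^*(\log_2y)$ otherwise.

\paragraph{Distances and complexities.}
Let $d_S(f,g)^2=n^{-1}\sum_id(f(X_i),g(X_i))^2$, and let $d_\infty$ be the uniform distance. Throughout, $B$ is a class of self-maps of $\calX$ that contains $\id$ and has finite $d_S$-diameter; the case of interest is $B=B(k,F)$. Covering numbers by closed balls are written $N(B,d_S,\eps)$. With independent uniform signs $\sigma_i$, put
\[
Z_f:=\sup_{h\in H}\frac1n\sum_{i=1}^n\sigma_ih(f(X_i)),\qquad
\erad_S(H\circ B):=\EE\sup_{f\in B}Z_f,\qquad
\rho:=\sup_{f\in B}\EE Z_f .
\]
We assume that each $Z_f$ is finite. The number $\rho$ is the complexity of the output layer when the hidden map is frozen. It satisfies $\erad_S(H)=\EE Z_{\id}\le\rho\le\sup_{S'\in\calX^n}\erad_{S'}(H)$.

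Let $J:=\lfloor\log_4n\rfloor$. A sequence of sets $T_j\subset B$ is \emph{admissible} if $|T_0|=1$ and $1\le|T_j|\le2^{4^j}$. Define
\[
\Gamma_n(B):=\inf_{(T_j)}\ \sup_{f\in B}\ \sum_{j=0}^J2^jd_S(f,T_j).
\]
Summing over all $j\ge0$ instead gives Talagrand's functional $\gamma_2(B)$, in an equivalent normalization. Hence
\begin{equation}
\Gamma_n(B)\le\gamma_2(B)\le C\int_0^{\diam B}\sqrt{\log N(B,d_S,\eps)}\,\mathrm d\eps .
\label{eq:dudley}
\end{equation}

\paragraph{Standing assumption.}
The upper bound uses one condition, which holds automatically for Lipschitz classes.

\begin{assumption}[Increments with an offset]
\label{ass:offset}
There are $L>0$ and $\omega\ge0$ such that, for all $t>0$ and $f,g\in B$ with $d_S(f,g)>0$,
\[
\PP(Z_f-Z_g>\omega+t)\le2\exp\bigl(-nt^2/(2L^2d_S(f,g)^2)\bigr).
\]
\end{assumption}

\begin{lemma}
\label{lem:offset}
Every class $H$ of $L$-Lipschitz functions satisfies Assumption~\ref{ass:offset} with $\omega=2\rho$.
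\end{lemma}

Assumption~2 of \citet{Sonoda} implies Assumption~\ref{ass:offset} with $\omega=0$.

\section{The cost of depth is a chaining functional plus a rank}
\label{sec:cost}

This section establishes the first claim. At resolution $s$, an output layer of complexity about $\omega$ can choose about $(\lambda/s)^2$ bits, where $\lambda=\omega\sqrt n/L$. The rank counts how many times in succession the hidden class can record such a choice.

\begin{definition}[Branching rank]
\label{def:rank}
Fix $\lambda>0$ and let $s_j:=\lambda2^{-j}$. A \emph{node} is a pair $v=(f_v,j_v)\in B\times\{0,\dots,J\}$, with centre $f_v$, level $j_v$ and radius $s_v:=s_{j_v}$. Every node has height at least $1$. A node $v$ has height at least $r+1$ if there are $2^{4^{j_v}}$ nodes of height at least $r$, its \emph{children}, such that
\begin{equation}
d_S(f_v,f_w)+s_w\le s_v/2,\qquad d_S(f_w,f_{w'})>s_w+s_{w'}
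\label{eq:children}
\end{equation}
for all distinct children $w,w'$. The rank $\rk_n(B,\lambda)$ is the largest height of a node.
\end{definition}

Thus the children are disjoint balls, possibly of unequal radii, in the inner half of their parent. Levels increase from parent to child, so $1\le\rk_n\le J+1$. Put
\[
\mathsf W_n(B;L,\omega):=\frac{L\,\Gamma_n(B)}{\sqrt n}+\omega\,\rk_n\Bigl(B,\frac{\omega\sqrt n}{L}\Bigr),
\]
where the second term is $0$ if $\omega=0$.

The converse is stated on a copy of $B$. For $\Delta>0$, the \emph{lift} of the model has the state space $\calX^n\times[n]$, in which the distance from $(x,i)$ to $(x',i')$ is $(n^{-1}\sum_ld(x_l,x_l')^2)^{1/2}+\Delta\mathbf 1\{i\ne i'\}$. Its hidden maps are $\tilde f(x,i)=((f(x_l))_l,i)$ and its sample is $\tilde S=((S,i))_{i\le n}$. The map $f\mapsto\tilde f$ respects composition, and $d_{\tilde S}(\tilde f,\tilde g)=d_S(f,g)$. The lift therefore has the same hidden geometry at every depth.

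\begin{theorem}[The worst-case cost of depth]
\label{thm:main}
Fix $B$ and $S$.
\begin{enumerate}
\item[(i)] (Upper bound.) Under Assumption~\ref{ass:offset},
\[
\erad_S(H\circ B)\le\erad_S(H)+C\,\mathsf W_n(B;L,\omega).
\]
In particular, $\erad_S(H\circ B)\le C\,\mathsf W_n(B;L,2\rho)$ for every class $H$ of $L$-Lipschitz functions.
\item[(ii)] (Converse for every geometry.) For all $L>0$ and $\omega\ge0$, some lift carries a finite class $\tilde H$ of $L$-Lipschitz functions such that
\[
\sup_{f\in B}\erad_{\tilde S}(\tilde H\circ\tilde f)\le\omega/2,\qquad
\erad_{\tilde S}(\tilde H\circ\tilde B)\ge c\,\mathsf W_n(B;L,\omega).
\]
\item[(iii)] (Converse for a given output layer.) Suppose that there are $h_g\in H$, $g\in B$, whose output vectors $t_g=(h_g(g(X_i)))_{i\le n}$ satisfy $\|t_g-t_{g'}\|_2\ge\kappa\sqrt n\,d_S(g,g')$ and $\|t_g\|_\infty\le R_{\rm out}$. Then, for every $\delta>0$ and every finite $\delta$-separated $A\subset B$,
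\[
\erad_S(H\circ B)\ge c\min\Bigl\{\frac{\kappa\,\gamma_2(A)}{\sqrt n},\ \frac{\kappa^2\delta^2}{R_{\rm out}}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Reading the theorem.}
Parts (i) and (ii) show that $\mathsf W_n(B;L,2\rho)$ is, up to a universal constant, the best bound in terms of $n$, $L$, an upper bound $\rho$ on the output complexity, and the metric space $(B,d_S)$. This holds for each such space separately. On a particular state space the cost may be smaller than on the lift.

With $\omega=0$, part (i) and \eqref{eq:dudley} give the entropy bound of \citet{Sonoda}. Part (iii) has the hypotheses of their converse and implies it, since $\gamma_2(A)\ge c\delta\sqrt{\log|A|}$. It counts all resolutions above $\delta$ rather than one. This last part is a short consequence of the theorem of \citet{BL}; the main work is in (i) and (ii).

\section{How large the rank can be}
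\label{sec:rank}

This section establishes the second claim. A ball has many disjoint children only if some of them are small. An entropy bound therefore forces the radii to fall quickly along some branch, and this limits the rank.

\begin{theorem}[Bounds for Lipschitz output layers]
\label{thm:rank}
Let $H$ consist of $L$-Lipschitz functions. Let $n\ge16$ and $p\ge1$, and let $D>0$ bound the diameter of $B$.
\begin{enumerate}
\item[(i)] (Parametric entropy.) If $\log_2N(B,d_S,\eps)\le p\log_2(2D/\eps)$ for $\eps\le D$, then
\[
\erad_S(H\circ B)\le C\Bigl(LD\sqrt{p/n}+\rho\log^*\min\{n,\log_2|B|\}\Bigr).
\]
\item[(ii)] (Polynomial entropy.) If $\log_2N(B,d_S,\eps)\le p(D/\eps)^q$ for $\eps\le D$, with $0<q<2$, then
\[
\erad_S(H\circ B)\le C_q\Bigl(LD\sqrt{p/n}+\rho\log\log n\Bigr).
\]
\item[(iii)] (No entropy condition.) For every $\tau\ge2$,
\[
\erad_S(H\circ B)\le C\Bigl(\tau\,\frac{L\,\Gamma_n(B)}{\sqrt n}+\rho\Bigl(1+\frac{\log n}{\log\tau}\Bigr)\Bigr).
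\]
\end{enumerate}
\end{theorem}

In (i), in (ii), and in (iii) with $\tau=2$, the hidden term has no larger order than the entropy bound for a linear output layer. The whole price of nonlinearity falls on $\rho$. A larger $\tau$ spreads the price over both terms. For $\calX\subset\RR^m$ with the Euclidean metric, let $\erad_S(B):=n^{-1}\EE\sup_{f\in B}\sum_{i\le n}\sum_{l\le m}\sigma_{il}f(X_i)_l$.

\begin{corollary}[Chain rule]
\label{cor:chain}
For every dimension $m$, every $n\ge16$, and every class $H$ of $L$-Lipschitz functions on $\calX\subset\RR^m$,
\[
\erad_S(H\circ B)\le C\,\frac{\log n}{\log\log n}\,\bigl(\rho+L\,\erad_S(B)\bigr).
\]
\end{corollary}

\section{Every learner pays the extra factors}
\label{sec:sharp}

This section establishes the third claim. The output class in Theorem~\ref{thm:main}(ii) is tailored to one sample, and the conclusion there concerns complexity only. The next result uses classes that are fixed once for all samples and depths, and it bounds the risk.

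\begin{theorem}[Matching minimax rates]
\label{thm:sharp}
There are a compact set $\calX\subset[0,1]^5$ and a $1$-Lipschitz loss with values in $[0,1]$ for which the following holds. In each case below there are countable classes $F$ and $H$ of $2$-Lipschitz maps such that, for all $k\ge1$ and $n\ge16$,
\[
\sup_{S\in\calX^n}\erad_S(H)\le\frac{66}{\sqrt n},\qquad
\mm_n(\calH_k)\asymp\sup_{S\in\calX^n}\erad_S(\calH_k)\asymp\frac{\varphi(k,n)}{\sqrt n}.
\]
\begin{enumerate}
\item[(i)] (Parametric entropy.) $F$ consists of two non-expanding affine maps, $\log_2N(B(k,F),d_\infty,\eps)\le2\log_2(2/\eps)$ for $\eps\le1$, and $\varphi=\log^*\min\{k,n\}$.
\item[(ii)] (Polynomial entropy.) For any given $q\in(0,2)$, $\log_2N(B(k,F),d_\infty,\eps)\le3\eps^{-q}$ for $\eps\le1$, and $\varphi=\log\log n$. The implied constants depend on $q$.
\item[(iii)] (Small Rademacher complexity.) $\sup_S\erad_S(B(k,F))\le2/\sqrt n$, and $\varphi=\log n/\log\log n$.
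\end{enumerate}
\end{theorem}

Thus the factors in Theorem~\ref{thm:rank}(i), Theorem~\ref{thm:rank}(ii) and Corollary~\ref{cor:chain} are optimal. On the values taken by the networks and the labels, the loss is within constant factors of the absolute loss. It is not convex, and we make no minimax claim for convex losses.

\paragraph{Saturated entropy does not imply saturated risk.}
In case (i) the entropy integral of $B(k,F)$ is bounded in $k$. This is the saturation regime of \citet{Sonoda}, in which their assumption gives an estimation bound free of the depth. Here the minimax risk grows like $\log^*k$ for $k\le n$. The Lipschitz condition alone therefore does not yield their conclusion, and Theorem~\ref{thm:rank}(i) is the sharp correction.

\section{Using the bounds}
\label{sec:use}

\subsection{Why an offset is needed}

\begin{example}[One ReLU unit]
\label{ex:relu}
In $\RR^{n+1}$ with basis $e_0,\dots,e_n$, let $H=\{x\mapsto\langle w,x\rangle_+:\|w\|_2\le1\}$, $X_i=e_i$, and $B=\{\id,f\}$ with $f(x)=x+e_0/\sqrt n$. If a fraction $\pi$ of the signs is positive, then $Z_{\id}=\sqrt{\pi/n}$. The unit vector in the direction $\sqrt n\,e_0+3\sum_{\sigma_i=1}e_i-\sum_{\sigma_i=-1}e_i$ gives $Z_f\ge4\pi/\sqrt{(2+8\pi)n}$. Since $\pi\to1/2$ and $2/\sqrt6-1/\sqrt2>1/10$, we have $Z_f-Z_{\id}>d_S(f,\id)/10$ with probability tending to one. So Assumption~\ref{ass:offset} with $\omega=0$ forces $L\ge c\sqrt n$. By Lemma~\ref{lem:offset} and the contraction inequality, it holds with $L=1$ and $\omega=2\sqrt{2/n}$.
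\end{example}

\subsection{Deep networks with an arbitrary Lipschitz output layer}

\begin{example}[Parametric hidden layers]
Let $\calX$ have diameter $D$. Suppose that the layers are $\Lambda$-Lipschitz and that $\log_2N(F,d_\infty,\eps)\le p_0\log_2(2D/\eps)$ for $\eps\le D$, with $p_0\ge1$. Put $\Sigma_k=\sum_{i=0}^{k-1}\Lambda^i$. Theorem~2 of \citet{Sonoda} states that $N(B(k,F),d_\infty,\eps)\le1+kN(F,d_\infty,\eps/\Sigma_k)^k$. Hence Theorem~\ref{thm:rank}(i) applies with $p=kp_0(2+\log_2\Sigma_k)$. For every $L$-Lipschitz output class,
\[
\erad_S(\calH_k)\le CLD\sqrt{\frac{kp_0(2+\log_2\Sigma_k)}{n}}+C\log^*n\,\sup_{S'}\erad_{S'}(H).
\]
The first term has their depth profile: $\sqrt{k\log k}$ at most for $\Lambda\le1$, and $k$ for $\Lambda>1$. The second does not involve $k$. Their balancing of these profiles against the bias therefore extends to all Lipschitz output layers.
\end{example}

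\section{Conclusion}

For Lipschitz output layers, the worst-case cost of depth is determined by two metric quantities of the hidden compositions. The chaining functional is the part already present for linear output layers. The branching rank counts how often the output layer is paid for. For parametric layers it adds only a factor $\log^*n$ to a depth-independent term, and in general no learning algorithm avoids that factor.

\appendix

\section*{Guide to the appendix}
Appendix~\ref{app:facts} lists the known results that we use. Appendices~\ref{app:upper} and~\ref{app:lower} prove Lemma~\ref{lem:offset} and Theorem~\ref{thm:main}. Appendix~\ref{app:rank} proves Theorem~\ref{thm:rank} and Corollary~\ref{cor:chain}, and Appendix~\ref{app:sharp} proves Theorem~\ref{thm:sharp}.

\section{Conventions and basic facts}
\label{app:facts}

In Appendices~\ref{app:upper}--\ref{app:rank} we write $d(f,g)$ for $d_S(f,g)$ and identify maps that agree on $S$. The upper bounds use $f$ only through the tuple $(f(X_i))_i$. They therefore apply to any bounded set of $n$-tuples of states, with any member in the role of $\id$. Note that $2^J\le\sqrt n<2^{J+1}$.

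Besides \eqref{eq:dudley} and McShane's extension of real Lipschitz functions, we use three published results.

\begin{enumerate}
\item[(F1)] (Bounded differences; \citealp[Theorem~6.2 and its proof]{BLM}.) Suppose that changing $\sigma_i$ changes $W(\sigma)$ by at most $c_i$. Then $\EE e^{\beta(W-\EE W)}\le\exp(\beta^2\sum_ic_i^2/8)$ and $\PP(W-\EE W>t)\le\exp(-2t^2/\sum_ic_i^2)$ for $\beta,t>0$.
\item[(F2)] (Separated trees; \citealp{Tal87}, \citealp[Section~3.1]{Tal21}; see also \citealp{Borst}.) Every finite metric space $A$ has a rooted tree of nested subsets, with singleton leaves, and weights $\alpha_v>0$ at the internal vertices, with the following properties. An internal vertex $v$ has $N_v\ge2$ children, at mutual distance at least $\alpha_v$. An internal child $w$ of $v$ has $\alpha_w\le\alpha_v/4$. Along every branch, $\sum_v\alpha_v\sqrt{\log N_v}\ge c\,\gamma_2(A)$.
\item[(F3)] (\citealp[Theorem~1.1]{BL}, with the majorizing measure theorem.) Let $T\subset\RR^N$ be bounded, and let $b(T)=\EE\sup_{t\in T}\langle\sigma,t\rangle$. There are decompositions $t=t'+t''$, $t\in T$, with $\|t'\|_1\le C_0b(T)$ and $\gamma_2(\{t'':t\in T\},\|\cdot\|_2)\le C_0b(T)$, where $C_0$ is universal.
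\end{enumerate}

\section{The upper bound}
\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:offset}]
Let $W=\sup_hn^{-1}\sum_i\sigma_i\bigl(h(f(X_i))-h(g(X_i))\bigr)$. Then $Z_f-Z_g\le W$. Also $W(\sigma)\le Z_f(\sigma)+Z_g(-\sigma)$, so $\EE W\le2\rho$. Apply (F1) with $c_i=2L\,d(f(X_i),g(X_i))/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Each link of a chain costs $\omega$, so we look for chains that skip most levels. Since the rank is at most $J+1$, the case $\omega=0$ follows by letting $\omega\downarrow0$. Assume $\omega>0$, and put $\lambda=\omega\sqrt n/L$ and $r=\rk_n(B,\lambda)$. Fix an admissible sequence and let $\Gamma=\sup_f\sum_{j\le J}2^jd(f,T_j)$. Then $\diam B\le2\Gamma$. Write $\hgt(v)$ for the height of a node.

\emph{Step 1: enlarging the nets.}
For $t\in T_j$, consider the node $v=(t,j)$. Let $\mathcal F_v$ be the set of nodes $w$ with
\[
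\hgt(w)\ge\hgt(v),\qquad d(t,f_w)+s_w\le s_j/2 .
\]
Select a member $w$ of smallest radius, discard every member $w'$ with $d(f_w,f_{w'})\le s_w+s_{w'}$, and repeat with what remains. The selected nodes satisfy \eqref{eq:children}. The process stops after fewer than $2^{4^j}$ selections, since otherwise $v$ would have height at least $\hgt(v)+1$. Let $P_v$ be the set of selected centres. Each member of $\mathcal F_v$ was discarded by a node of no larger radius, so
\begin{equation}
d(f_w,P_v)\le2s_w\qquad(w\in\mathcal F_v).
\label{eq:pierce}
\end{equation}
This is Vitali's selection, run from the smallest ball upward. Set
\[
U_j:=\{\id\}\cup\bigcup_{i\le j}\ \bigcup_{t\in T_i}\bigl(\{t\}\cup P_{(t,i)}\bigr).
\]
These sets increase with $j$, and $|U_j|\le1+\sum_{i\le j}2^{2\cdot4^i}\le2^{3\cdot4^j}$.

\emph{Step 2: choosing the levels.}
Fix $f\in B$ and let $t_j\in T_j$ be nearest to $f$. Call a level $j\le J$ \emph{good} if $d(f,t_j)\le s_j/8$. The \emph{colour} of a good level is $\hgt(t_j,j)\in\{1,\dots,r\}$. We claim that
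\begin{equation}
d(f,U_j)\le3s_i\quad\text{whenever $j\le i$ are good levels of the same colour.}
\label{eq:skip}
\end{equation}
If $i\le j+1$, then $d(f,t_j)\le s_j/8\le s_i/4$. If $i\ge j+2$, then
\[
d(t_j,t_i)+s_i\le s_j\bigl(\tfrac18+\tfrac1{32}+\tfrac14\bigr)\le s_j/2 .
\]
So $(t_i,i)\in\mathcal F_{(t_j,j)}$, and \eqref{eq:pierce} gives $d(f,U_j)\le s_i/8+2s_i$. This proves \eqref{eq:skip}.

Define $0=j_0<\dots<j_M=J+1$ as follows. If $j_a$ is good, let $j_{a+1}$ be one more than the last good level of the same colour. Otherwise let $j_{a+1}=j_a+1$. For $a<M$, let $u_a\in U_{j_a}$ be nearest to $f$, and put $\delta_a=d(f,u_a)$. The numbers $\delta_a$ are nonincreasing.

No colour is visited twice, so at most $r$ of the levels $j_a$ are good. For these, \eqref{eq:skip} gives $2^{j_{a+1}}\delta_a\le6\lambda$. For the others, $2^{j_{a+1}}\delta_a\le2\cdot2^{j_a}d(f,T_{j_a})$ and $\lambda<8\cdot2^{j_a}d(f,T_{j_a})$. Consequently
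\begin{equation}
\sum_{a<M}\bigl(\lambda+2^{j_{a+1}}\delta_a\bigr)\le7\lambda r+10\Gamma .
\label{eq:budget}
\end{equation}

\emph{Step 3: chaining.}
Let $\Xi(\sigma)\ge0$ be the least number such that
\[
Z_u-Z_{u'}\le\omega+\Xi L2^jd(u,u')/\sqrt n\qquad\text{for all }j\le J\text{ and }u,u'\in U_j .
\]
For $y\ge5$, Assumption~\ref{ass:offset} gives $\PP(\Xi>y)\le2\sum_j2^{6\cdot4^j}e^{-4^jy^2/2}\le4e^{-y^2/4}$. Hence $\EE\,\Xi\le C$. Moreover, $Z_f-Z_g\le\omega+2Ld(f,g)$ for every sign vector, because the contrary event has probability at most $2e^{-2n}<2^{-n}$.

Telescope along $\id,u_0,\dots,u_{M-1},f$. The maps $u_a,u_{a+1}$ lie in $U_{j_{a+1}}$ and are within $2\delta_a$ of each other. For the last link use the deterministic bound and $\sqrt n<2^{j_M}$. Since $\omega=L\lambda/\sqrt n$, \eqref{eq:budget} yields
\[
Z_f-Z_{\id}\le(M+1)\omega+\frac{2(1+\Xi)L}{\sqrt n}\Bigl(\Gamma+\sum_{a<M}2^{j_{a+1}}\delta_a\Bigr)
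\le C(1+\Xi)\Bigl(\frac{L\Gamma}{\sqrt n}+\omega r\Bigr).
\]
The right side does not depend on $f$. Take the supremum over $f$, the expectation, and the infimum over admissible sequences. The statement for Lipschitz classes follows from Lemma~\ref{lem:offset}, $\erad_S(H)\le\rho$, and $r\ge1$.
\end{proof}

\section{The converses}
\label{app:lower}

\subsection{Sign patterns on a tree}

Consider a finite rooted tree in which each internal vertex $v$ has a weight $\alpha_v>0$ and $2^{m_v}$ children, where $1\le m_v\le n$. Label the children by $a\in\{\pm1\}^{m_v}$. Split $[n]$ into blocks $I_1,\dots,I_{m_v}$ of size at least $n/(2m_v)$. Given $\zeta_v\in\{\pm1\}^n$, define $\xi_{v,a}(i)=\zeta_v(i)a_l$ for $i\in I_l$, and
\[
Q_v:=\max_a\frac{\langle\sigma,\xi_{v,a}\rangle}n=\frac1n\sum_l\Bigl|\sum_{i\in I_l}\sigma_i\zeta_v(i)\Bigr| .
\]
By Khintchine's inequality, the mean absolute value of a sum of $N$ independent signs lies between $\sqrt{N/2}$ and $\sqrt N$. The blocks are independent, so for every $\zeta_v$,
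\begin{equation}
\tfrac12\sqrt{m_v/n}\le\EE Q_v\le\sqrt{m_v/n},\qquad \operatorname{Var}Q_v\le1/n .
\label{eq:Q}
\end{equation}
For a branch $\pi$ through $v$, write $\xi_v^\pi=\xi_{v,a}$, where $a$ labels the child taken by $\pi$. Sums over $v\in\pi$ run over internal vertices.

\begin{lemma}
\label{lem:walk}
The vectors $\zeta_v$ can be chosen so that
\[
\EE_\sigma\max_\pi\sum_{v\in\pi}\alpha_v\frac{\langle\sigma,\xi^\pi_v\rangle}n\ge\frac1{2\sqrt n}\min_\pi\sum_{v\in\pi}\alpha_v\sqrt{m_v}.
\]
\end{lemma}

\begin{proof}
Draw the $\zeta_v$ independently and uniformly. The coordinatewise products $\sigma\zeta_v$ are then independent. Walk from the root, at each $v$ taking the first label that attains $Q_v$. The event that $v$ is visited depends only on the products at its strict ancestors, so it is independent of $Q_v$. The expected sum along the walk is therefore $\sum_v\PP(v\text{ is visited})\,\alpha_v\EE Q_v$. By \eqref{eq:Q} this is at least the stated bound. Some choice of $(\zeta_v)$ does as well as the average.
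\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

The states reached in the lift are indexed by $B\times[n]$, with distance $d(f,g)+\Delta\mathbf 1\{i\ne i'\}$. It suffices to construct finitely many bounded functions $h(f,i)$ that are $L$-Lipschitz in $f$. For large $\Delta$ they are $L$-Lipschitz on the reached states, and they extend to the whole lift. We construct one class for each term of $\mathsf W_n$ and use the class belonging to the larger term.

\paragraph{The rank term.}
Let $\omega>0$, $\lambda=\omega\sqrt n/L$ and $r=\rk_n(B,\lambda)$. Unfold Definition~\ref{def:rank} into a tree with $r$ generations of nodes. Attach $2^{4^{j_v}}$ formal leaves to each node $v$ of the last generation. Apply Lemma~\ref{lem:walk} with $m_v=4^{j_v}$ and $\alpha_v=s_v/2$, so that $\alpha_v\sqrt{m_v}=\lambda/2$. For each branch $\pi$ define
\[
h_\pi(f,i):=\frac L5\sum_{v\in\pi}\phi_v(f)\,\xi_v^\pi(i),\qquad
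\phi_v(f):=\min\bigl\{\alpha_v,\,(s_v-d(f,f_v))_+\bigr\}.
\]
Each $\phi_v$ is $1$-Lipschitz. By \eqref{eq:children}, siblings are never positive at the same $f$, and $\phi_w(f)>0$ implies $\phi_v(f)=\alpha_v$ for every strict ancestor $v$ of $w$. The weights at least halve along a branch, so $\sum_{v\in\pi}\alpha_v\le\lambda$.

\emph{Lipschitz constant.} We show that $\sum_{v\in\pi}|\phi_v(f)-\phi_v(g)|\le3d(f,g)$. Let $v$ be the first node at which the values differ, say $\phi_v(f)<\phi_v(g)$. Its term is at most $d(f,g)$, and all later functions vanish at $f$. Let $w$ be the next node, if there is one. If $\phi_w(g)<\alpha_w$, the term of $w$ is the only further one. Otherwise $\alpha_w\le d(f,g)$, and the terms from $w$ onward sum to at most $2\alpha_w$. So $h_\pi$ is $L$-Lipschitz in $f$.

\emph{Complexity at a frozen map.} Fix $f$. The nodes with $\phi_v(f)>0$ form a path $w_1,\dots,w_M$ from the root. If it is empty, all $h_\pi(f,\cdot)$ vanish. Otherwise, for $t<M$, let $\xi_t$ be the pattern at $w_t$ that leads to $w_{t+1}$. A branch follows this path up to some node and has no nonzero term after that node. Hence
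\[
\frac5L\max_\pi\frac1n\sum_i\sigma_ih_\pi(f,i)
\le\sum_{t<M}\alpha_{w_t}\frac{|\langle\sigma,\xi_t\rangle|}n+\max_{t\le M}\alpha_{w_t}Q_{w_t}.
\]
The sum on the right has mean at most $\lambda/\sqrt n$. By \eqref{eq:Q}, the mean of the last maximum is at most
\[
\max_t\alpha_{w_t}\EE Q_{w_t}+\sum_t\alpha_{w_t}\EE|Q_{w_t}-\EE Q_{w_t}|\le\frac{3\lambda}{2\sqrt n}.
\]
The complexity at $f$ is thus at most $L\lambda/(2\sqrt n)=\omega/2$.

\emph{Complexity of the composition.} Pair $h_\pi$ with the centre $f$ of the last node of $\pi$. Then $\phi_v(f)=\alpha_v$ for all $v\in\pi$. Lemma~\ref{lem:walk} gives the lower bound $Lr\lambda/(20\sqrt n)=\omega r/20$.

\paragraph{The chaining term.}
We first pass to a finite subset. Starting from $\id$, repeatedly add a map whose distance from the chosen set is at least half the supremum of such distances. Stop when $B$ is exhausted or $2^{4^J}+1$ maps are chosen. Call the result $A$, and let $e=\sup_{f\in B}d(f,A)$. If $e>0$, then $A$ is $e/2$-separated and every admissible $T_J\subset A$ omits a point of $A$. So $\Gamma_n(A)\ge2^Je/2$ in all cases, and
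\[
\Gamma_n(B)\le\Gamma_n(A)+2^{J+1}e\le5\gamma_2(A).
\]

Take the tree of (F2) for $A$. At each internal vertex keep $2^{m_v}$ children, where $m_v=\lfloor\log_2N_v\rfloor$. Then $1\le m_v\le n$ and $m_v\ge\frac12\log_2N_v$. If the branch $\pi$ ends at $\{f\}$, put $h(f,i)=\frac L3\sum_{v\in\pi}\alpha_v\xi^\pi_v(i)$. If the branches of $f$ and $g$ part at $v$, then
\[
|h(f,i)-h(g,i)|\le\tfrac L3\cdot2\cdot\tfrac43\alpha_v\le L\,d(f,g).
\]
Extend each $h(\cdot,i)$ to $B$. The class $\{h\}$ has complexity $0$ at every frozen map. By Lemma~\ref{lem:walk}, its composition with $B$ has complexity at least $cL\Gamma_n(B)/\sqrt n$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(iii)}

Let $R=\erad_S(H\circ B)$. We may assume $R\le\kappa^2\delta^2/(32C_0R_{\rm out})$, since otherwise we are done. Apply (F3) to $T=\{t_g:g\in A\}$, for which $b(T)\le nR$. Clip the coordinates of $t_g''$ to $[-R_{\rm out},R_{\rm out}]$ and redefine $t_g'=t_g-t_g''$. This increases neither bound in (F3), and now
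\[
\|t_g'\|_2^2\le2R_{\rm out}\|t_g'\|_1\le2R_{\rm out}C_0nR\le n\kappa^2\delta^2/16 .
\]
Since $A$ is $\delta$-separated, $\|t_g''-t_{g'}''\|_2\ge\frac12\kappa\sqrt n\,d(g,g')$ on $A$. Therefore $\frac12\kappa\sqrt n\,\gamma_2(A)\le C_0nR$. \qed

\section{Bounds on the rank}
\label{app:rank}

\subsection{Proof of Theorem~\ref{thm:rank}}

We apply Theorem~\ref{thm:main}(i) with $\omega=2\rho$. By \eqref{eq:dudley}, $\Gamma_n(B)$ is at most $CD\sqrt p$ in case (i) and $C_qD\sqrt p$ in case (ii). It remains to bound $\omega r$, where $r=\rk_n(B,\lambda)$ and $\lambda=\omega\sqrt n/L$. We may assume $\omega>0$ and $r\ge3$. Fix a tree with $r$ generations as in Definition~\ref{def:rank}. In each case we choose a branch $v_1,\dots,v_r$ and write $j_t$ for the level of $v_t$.

\paragraph{Cases (i) and (ii).}
Let $v_{t+1}$ be a child of $v_t$ of smallest radius. The centres of the children of $v_t$ are then more than $2s_{v_{t+1}}$ apart, so
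\[
4^{j_t}\le\log_2N(B,d,s_{v_{t+1}}),\qquad s_{v_{t+1}}<D/2 .
\]
Put $y_t=D/s_{v_t}=D2^{j_t}/\lambda$, $\theta=2+D\sqrt p/\lambda$, and $n_B=\min\{n,\log_2|B|\}$. Let $\psi(y)=\log_2(2y)$ in case (i) and $\psi(y)=y^q$ in case (ii). Then
\[
y_t^2\le\theta^2\psi(y_{t+1})\quad(t<r),\qquad y_t\ge2^{t-1}\quad(t\ge2),\qquad y_{r-1}\le\theta\sqrt{n_B}.
\]
The last inequality holds because $4^{j_{r-1}}\le n$ and the children of $v_{r-1}$ have distinct centres.

In case (i), $y_t\ge2\theta^2$ for $t\ge C\log\theta$. From then on $y_{t+1}\ge2^{2y_t-1}\ge2^{y_t}$. Hence
\[
r\le C\log\theta+\log^*\max\{\theta^2,n_B\}\le C\log\theta+\log^*n_B .
\]
In case (ii), $y_t^{1-q/2}\ge\theta^2$ for $t\ge C_q\log\theta$. From then on $y_{t+1}\ge y_t^{1/q+1/2}$, and the exponent exceeds $1$. Hence $r\le C_q(\log\theta+\log\log n)$. Both claims follow, since $\omega\log\theta\le\omega\theta=2\omega+LD\sqrt{p/n}$.

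\paragraph{Case (iii).}
Fix an admissible sequence, and let $\Gamma$ be its value as in Appendix~\ref{app:upper}. Choose $v_2$ arbitrarily. For $2\le t<r$ we have $j_t\ge1$, and the children of $v_t$ define more than $|T_{j_t-1}|$ disjoint closed balls. Let $v_{t+1}$ be a child whose ball misses $T_{j_t-1}$. By \eqref{eq:children}, the map $f=f_{v_r}$ is within $s_{v_t}/2$ of $f_{v_t}$ for every $t$. Therefore
\[
\Gamma\ge\sum_{t=2}^{r-1}2^{j_t-1}d(f,T_{j_t-1})\ge\sum_{t=2}^{r-1}2^{j_t-1}\frac{s_{v_{t+1}}}2=\frac\lambda4\sum_{t=2}^{r-1}2^{-(j_{t+1}-j_t)}.
\]
At most $4\tau\Gamma/\lambda$ of these indices have $2^{j_{t+1}-j_t}\le\tau$. There are at most $J/\log_2\tau$ others. Taking the infimum over admissible sequences gives
\[
\omega r\le\frac{4\tau L\,\Gamma_n(B)}{\sqrt n}+\omega\Bigl(2+\frac J{\log_2\tau}\Bigr).\tag*{\qed}
\]

\subsection{Proof of Corollary~\ref{cor:chain}}

The first step is the reduction of \citet[Proposition~1]{Chu}. Extend each $h\in H$ to an $L$-Lipschitz function on $\RR^m$. Apply (F3) to the tuples $t=(f(X_i))_i\in\RR^{nm}$, and let $B''$ be the set of the tuples $t''$. In the empirical metric, $\Gamma_n(B'')\le C_0\sqrt n\,\erad_S(B)$. For every sign vector,
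\[
|Z_t-Z_{t''}|\le L\|t'\|_1/n\le C_0L\,\erad_S(B).
\]
So replacing $B$ by $B''$ changes $\rho$ and $\erad_S(H\circ B)$ by at most $C_0L\erad_S(B)$ each. Apply Theorem~\ref{thm:rank}(iii) to $B''$ with $\tau=2\sqrt{\log n}$. \qed

\section{The extremal networks}
\label{app:sharp}

One construction, with three choices of parameters, proves Theorem~\ref{thm:sharp}. A state consists of an address and a key. An output layer holds one lookup table per resolution, and it uses a table only if the key matches the coarser tables. With the keys frozen, fitting noise with one table disables the finer ones. A hidden map that writes the key enables all of them.

\subsection{Setting}

Let $\Can=\{3\sum_{j\ge1}u_j4^{-j}:u_j\in\{0,1\}\}$, and call the $u_j$ \emph{digits}. Two points of $\Can$ that first differ at digit $j$ are at distance between $2\cdot4^{-j}$ and $4\cdot4^{-j}$. Let $\calX=\Can^4\times\Can$, with the Euclidean metric and points $(x,b)$. We read the address $x$ as one bit string: the four first digits, then the four second digits, and so on.

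Let $j_1=1$ and $m_t=16^{j_t}$. Let $\bar w_t$ be the least power of two that is at least $2\log_2(t+1)$. The three cases use
\[
\begin{array}{lll}
\text{(i)}& w_t=m_t,& j_{t+1}=j_t+w_t;\\
\text{(ii)}& w_t=\bar w_t,& j_{t+1}=\lceil2j_t/q\rceil+w_t;\\
\text{(iii)}& w_t=\bar w_t,& j_{t+1}=j_t+2w_t .
\end{array}
\]
Put $g_t=m_t/w_t$. Since $\bar w_1=2$ and $\bar w_{t+1}\le2\bar w_t$, in every case
\[
j_{t+1}\ge j_t+w_t,\qquad1\le g_1\le g_2\le\cdots,\qquad\sum_t2^{-w_t}\le1 .
\]

The first $\log_2m_t$ bits of an address determine its \emph{$t$-cell}, and the first $\log_2g_t$ bits its \emph{$t$-group}. A $t$-group is a union of $w_t$ $t$-cells, and also a union of $g_{t+1}/g_t$ $(t+1)$-groups. A \emph{table} is a sequence $a=(a_t)_{t\ge1}$ in which $a_t$ assigns a bit to each $t$-cell and only finitely many $a_t$ are nonzero. Write $a_t(x)$ for the bit of the cell of $x$, and $a_t[x]\in\{0,1\}^{w_t}$ for the bits of all cells in the $t$-group of $x$, in a fixed order. For a key $b$, let $b[t]$ be its digits in the positions $j_{t+1}-w_t+1,\dots,j_{t+1}$. These \emph{windows} are disjoint. The class $H$ consists of the functions
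\[
h_a(x,b):=3\sum_{t\ge1}4^{-j_t}\,a_t(x)\,\mathbf 1\bigl\{b[u]=a_u[x]\text{ for all }u<t\bigr\}.
\]
Term $t$ depends only on the first $j_t$ digits of the five coordinates. If two states first differ at digit $j$, their values therefore differ by at most $4\cdot4^{-j}$. So $h_a$ is $2$-Lipschitz.

\subsection{The output layer is simple on every sample}

\begin{lemma}
\label{lem:head}
For all $n$ and $S\in\calX^n$, $\erad_S(H)\le66/\sqrt n$.
\end{lemma}

\begin{proof}
Let $S=((x_i,b_i))_i$. By monotone convergence we may restrict to tables with $a_t=0$ for $t>R$, provided that the bound does not depend on $R$. For a set $I$ of indices whose addresses lie in one $t$-group, let
\[
V_t(I):=\max_a\sum_{i\in I}\sigma_i\sum_{t'=t}^R4^{-j_{t'}}a_{t'}(x_i)\,\mathbf 1\{b_i[u]=a_u[x_i]\text{ for }t\le u<t'\}.
\]
We prove by downward induction that
\begin{equation}
\EE V_t(I)\le K_t\sqrt{|I|/g_t},\qquad K_t:=21+\sum_{u\ge t}2^{-w_u}.
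\label{eq:induction}
\end{equation}
This is trivial for $t=R+1$ and for $I=\emptyset$. Otherwise put $\mu=\sqrt{|I|/g_t}$, $w=w_t$, and $K=K_{t+1}$.

For $z\in\{0,1\}^w$, let $A_z$ be the maximum above, restricted to tables for which $a_t$ equals $z$ on the group. Thus $V_t(I)=\max_zA_z$. In $A_z$ the term $t'=t$ is a fixed linear form in $\sigma$, with mean zero. The later terms involve only $I_z=\{i\in I:b_i[t]=z\}$. Split $I_z$ into its $g_{t+1}/g_t$ parts $I_{z,l}$ according to the $(t+1)$-groups. The induction hypothesis and the Cauchy--Schwarz inequality give
\[
\EE A_z\le\sum_l\EE V_{t+1}(I_{z,l})\le K\sum_l\sqrt{|I_{z,l}|/g_{t+1}}\le K\sqrt{|I_z|/g_t}.
\]
Let $z_*$ maximize $|I_z|$. The sets $I_z$ are disjoint, so $\EE A_{z_*}\le K\mu$ and $\EE A_z\le K\mu/\sqrt2$ for $z\ne z_*$.

Put $A_z'=A_z-A_{z_*}+\EE A_{z_*}$. Then $\EE A_z'=\EE A_z$, the variable $A'_{z_*}$ is constant, and $\EE V_t(I)=\EE\max_zA_z'$. Changing one sign in $I$ changes $A_z$ by at most $\frac834^{-j_t}$, and hence $A_z'$ by at most $6/\sqrt{m_t}$. Apply (F1) with $\beta=w/\mu$, noting that $|I|/m_t=\mu^2/w$:
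\[
\sum_z\EE e^{\beta A_z'}\le e^{wK}+2^we^{wK/\sqrt2+9w/2}\le e^{wK}(1+2^{-w}).
\]
The last step uses $21(1-1/\sqrt2)\ge9/2+2\log2$. By Jensen's inequality,
\[
\EE V_t(I)\le\beta^{-1}\log\sum_z\EE e^{\beta A_z'}\le(K+2^{-w})\mu ,
\]
which is \eqref{eq:induction}. Finally, sum over the $g_1$ groups of the first level and apply Cauchy--Schwarz once more. This gives $n\erad_S(H)\le3K_1\sqrt n\le66\sqrt n$.
\end{proof}

\subsection{The hidden layers}

In each case we define $F$ and an integer $r\ge1$ with $m_r\le n$ and $r\gtrsim\varphi(k,n)$, such that
\begin{equation}
u_a(x,b):=3\sum_{t\le r}4^{-j_t}a_t(x)\quad\text{belongs to $\calH_k$ for all }a_1,\dots,a_r .
\label{eq:full}
\end{equation}
Here we set $a_t=0$ for $t>r$. All hidden maps fix the address, so $B(k,F)$ has diameter at most $1$.

\paragraph{Case (i).}
Let $F$ consist of $(x,b)\mapsto(x,b/4)$ and $(x,b)\mapsto(x,(b+3)/4)$. Each map prepends a digit to the key. A composition of more than $l$ layers is within $4^{-l}$ of the composition of its last $l$ layers. So $N(B(k,F),d_\infty,4^{-l})\le2^{l+1}$, which gives the stated entropy bound.

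Let $r$ be the largest integer with $j_r\le k$ and $m_r\le n$. Since $g_t=1$, the word $a_t[x]$ does not depend on $x$. A composition $f$ of $j_r$ layers can write these words into all the windows $t<r$, and then $h_a\circ f=u_a$. Finally, $\min\{k,n\}<m_{r+1}$ and $m_{t+1}=m_t16^{m_t}\le2^{2^{m_t}}$. Hence $\log^*\min\{k,n\}\le2r+3$.

\paragraph{Cases (ii) and (iii).}
Let $\beta_a(x)$ be the key with $\beta_a(x)[t]=a_t[x]$ for all $t$ and with zeros outside the windows. Let $F$ consist of the maps $f_a(x,b)=(x,\beta_a(x))$. Digit $j$ of $\beta_a(x)$ depends only on digits of $x$ before position $j$. So $\beta_a$ is $\frac12$-Lipschitz and $f_a$ is $2$-Lipschitz. Since $f_a\circ f_{a'}=f_a$, we have $B(k,F)=F\cup\{\id\}$. Let $r$ be the largest integer with $m_r\le n$. Then $h_a\circ f_a=u_a$, and $\log_{16}n<j_{r+1}$. The windows from $t$ onward contribute at most $\eta_t:=4^{-(j_{t+1}-w_t)}$ to a key.

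In case (ii), $\eta_t\le m_t^{-1/q}$. Given $\eps\le1$, let $t$ be the least index with $\eta_t\le\eps$. Tables that agree before $t$ give maps within $\eps$ of each other, so $\log_2N\le1+\sum_{u<t}m_u$. If $t>1$, the sum is at most $2m_{t-1}\le2\eta_{t-1}^{-q}\le2\eps^{-q}$. This gives the entropy bound. Also $w_t\le4t\le4j_t$, so $j_{t+1}\le(5+2/q)j_t$ and $r\ge c_q\log\log n$.

In case (iii), $\eta_t=4^{-w_t}/\sqrt{m_t}$. Window $t$ contributes to $\beta_a$ a function with values in $[0,\eta_t]$ that is constant on each of the $g_t$ groups. The class of such functions has complexity at most $\eta_t\sqrt{g_t/n}\le4^{-w_t}/\sqrt n$. Summing over $t$ gives at most $1/\sqrt n$. The address coordinates are common to all maps and contribute nothing. Since the zero table is allowed, adjoining $\id$ adds at most $\EE|n^{-1}\sum_i\sigma_ib_i|\le1/\sqrt n$. Hence $\erad_S(B(k,F))\le2/\sqrt n$. Also $j_{r+1}\le1+8r\log_2(r+1)$, so $r\ge c\log n/\log\log n$.

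\subsection{The minimax risk}

For $u,y\in\Can$ with digits $u_j,y_j$, let $\ell(u,y)=\sum_j4^{-j}|u_j-y_j|$. If $u,u'$ first differ at digit $j$, then $|\ell(u,y)-\ell(u',y)|\le\frac434^{-j}\le|u-u'|$. Extend $\ell(\cdot,y)$ linearly across the gaps of $\Can$ and by constants outside $[0,1]$. Put $\ell(\cdot,y)=0$ for $y\notin\Can$. The loss is measurable, $1$-Lipschitz in $u$, and takes values in $[0,1]$.

\paragraph{Upper bound.}
Lemma~\ref{lem:head} gives $\rho\le66/\sqrt n$ on every sample. Apply Theorem~\ref{thm:rank}(i) with $|B(k,F)|\le2^{k+1}$, Theorem~\ref{thm:rank}(ii), or Corollary~\ref{cor:chain}, according to the case. This yields $\sup_S\erad_S(\calH_k)\lesssim\varphi(k,n)/\sqrt n$. Symmetrization and contraction, applied to approximate empirical risk minimizers, give $\mm_n(\calH_k)\le2\sup_S\erad_S(\calH_k)$.

\paragraph{Lower bound.}
We use Assouad's method \citep[Chapter~2]{Tsybakov}. Every real prediction has, simultaneously for all labels, the same loss as a mixture of at most two points of $\Can$. We may therefore assume that the randomized learner predicts in $\Can$.

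For $a=(a_1,\dots,a_r)$, define a law $P_a$ as follows. The input is $(x,0)$, where $x$ has independent uniform digits. Given $x$, the digits of $Y\in\Can$ are independent. For $t\le r$, digit $j_t$ equals $a_t(x)$ with probability $\frac12+\delta_t$, where $\delta_t=\frac18\sqrt{m_t/n}\le\frac18$. All other digits are zero. Then
\[
\mathcal L_{P_a}[\hat u]-\mathcal L_{P_a}[u_a]\ge\sum_{t\le r}2\delta_t4^{-j_t}\,\PP_x\bigl(\hat u(x,0)_{j_t}\ne a_t(x)\bigr).
\]
If $a$ and $a'$ differ only in the bit of one $t$-cell, then
\[
\mathrm{KL}(P_a^n\,\|\,P_{a'}^n)=\frac{n}{m_t}\,2\delta_t\log\frac{1+2\delta_t}{1-2\delta_t}\le\frac{16n\delta_t^2}{m_t}=\frac14 .
\]
By Pinsker's inequality, the two sample laws are within $1/2$ in total variation. Now draw $a$ uniformly. Conditionally on the test address $x$ and on all the other bits, any guess of $a_t(x)$ is wrong with probability at least $1/4$. Together with \eqref{eq:full}, this gives
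\[
\mm_n(\calH_k)\ge\sum_{t\le r}\frac{2\delta_t4^{-j_t}}4=\frac r{16\sqrt n}\gtrsim\frac{\varphi(k,n)}{\sqrt n}.
\]
This completes the proof of Theorem~\ref{thm:sharp}. \qed

\end{document}
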